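\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Dimension-Free Oracle Budgets for Failure Probability Estimation under Trace-Normalized Mat\'ern Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors in the exponent, how many evaluations of an expensive limit state are needed to estimate a small failure probability under a Gaussian process model of unrestricted input dimension. The inputs are standard normal. The limit state is drawn from a known prior with an arbitrary mean and a Mat\'ern covariance of smoothness $\nu$, whose inverse squared lengthscales have a bounded sum. Let $P_0$ be the smallest probability of interest and $L=\log(1/P_0)$. As $P_0\to0$, our estimator has vanishing relative error, with probability tending to one under the prior, after $\exp(O(L^{\theta}\log L))$ evaluations, where $\theta=(\nu+1)/(2\nu+1)$. This budget is independent of the dimension, grows more slowly than every power of $1/P_0$, and requires no condition on the failure set. A specially constructed prior mean shows that no algorithm achieves a smaller exponent over the class. For the squared exponential covariance the exponent is $1/2$. In contrast, on some priors of the class, importance sampling with explicit proposal densities and standard or balance heuristic weights needs $P_0^{-1+o(1)}$ evaluations, however the proposals are adapted.
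\end{abstract}

\section{Introduction}

Reliability analysis asks how likely an expensive computer model, the \emph{oracle}, is to exceed a threshold. Let $g:\R^d\to\R$ be the limit state, $t$ the threshold, and $p$ the standard normal density on $\R^d$. The failure set and the failure probability are
\[
F=\{x:g(x)>t\},\qquad P_F=\int_F p(x)\,dx .
\]
Given a floor $P_0$ below which probabilities need not be resolved, we want an estimate with
\begin{equation}\label{eq:goal}
|\widehat P-P_F|\le\varepsilon\max\{P_F,P_0\}.
\end{equation}
Naive Monte Carlo needs of order $1/P_0$ evaluations for this, in any dimension. Importance sampling (IS) needs only one if it has access to the zero-variance density $q^\star=\one_Fp/P_F$.

Renganathan and Booth \cite{RB} approximate $q^\star$ with the help of a Gaussian process (GP) surrogate, and use the same evaluations for training and for estimation. They leave two matters open. Their surrogates scale poorly with $d$, and their theory does not say how many evaluations a rare event requires. Together these raise a basic question: \emph{if the GP model is correct, how much can it save over Monte Carlo when the dimension is not small?} The usual kriging error rate, $n^{-\nu/d}$ for Mat\'ern smoothness $\nu$, suggests that the saving disappears once $d$ reaches $\log(1/P_0)$.

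We show that it does not, and we find its size. Consider all known Mat\'ern priors of smoothness $\nu$, in all dimensions and with all mean functions, whose inverse squared lengthscales sum to at most a fixed constant. Let $n^\star$ be the smallest budget with which \eqref{eq:goal} can be met for each of them, with $\varepsilon=1/2$ and with probability at least $3/4$ over the prior and the algorithm. Then, as $P_0\to0$,
\begin{equation}\label{eq:main}
\log n^\star=L^{\theta+o(1)},\qquad L=\log\frac1{P_0},\qquad \theta=\frac{\nu+1}{2\nu+1}.
\end{equation}
The common choices $\nu=1/2,\,3/2,\,5/2$ give $\theta=3/4,\,5/8,\,7/12$. The squared exponential kernel ($\nu=\infty$) gives $\theta=1/2$.

The exponent comes from a balance between two costs. Resolving $g$ down to lengthscale $\ell$ on a suitable population of $1/P_0$ inputs takes roughly $\exp(\sqrt L/\ell)$ evaluations. The unresolved part has variance about $\ell^{2\nu}$, which leaves roughly $\exp(L\ell^{2\nu})$ places where the most dangerous input may lie. The two costs agree at $\exp(L^\theta)$.

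\subsection{Related work}

Kriging methods for $P_F$ include active classification of a Monte Carlo population \cite{Echard,BR}, stepwise uncertainty reduction \cite{Bect12,Bect19}, and surrogate-guided IS \cite{Dalbey,Peher,RB}. These works give no budget that is uniform in the dimension. For Lipschitz limit states satisfying a level set condition, Bernard et al.\ \cite{Bernard} find the optimal deterministic error $n^{-1/(d-1)}$, which deteriorates with $d$. The behavior of IS in high dimension is studied in \cite{AuBeck,Beh}. A common remedy is to look for a few important input directions \cite{Uribe,Breaz}; the priors considered here need not have any. We know of no earlier bound of the form $P_0^{-o(1)}$ for these priors that is uniform in $d$.

Several of our tools come from other areas. Klartag and Regev \cite{KR} proved that a random subspace samples every not too small subset of a sphere accurately. Our Lemma~\ref{lem:section} is a simple Gaussian version of this fact, using the embedding of Ghazi, Kamath and Raghavendra \cite{GKR}. The determinant argument in Lemma~\ref{lem:krig} is due to DeVore, Petrova and Wojtaszczyk \cite{DPW}. Our search combines branch and bound for noiseless GPs \cite{deFreitas} with Thompson sampling \cite{Thompson}. Perturbing a Gaussian field by an independent copy is the standard way to produce many near-maximal peaks \cite{Chatterjee,DEZ}; we use it to bound their number from above. The averaging in Lemma~\ref{lem:little} follows the idea of lower bounds for adaptive sensing \cite{ACD}.

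\subsection{Contributions}

All results concern standard normal inputs, noiseless evaluations, and the class of known priors described above (Assumptions~\ref{as:model} and~\ref{as:trace}). Only oracle evaluations are counted.

\begin{enumerate}
\item We give an estimator that meets \eqref{eq:goal} with $\varepsilon=1/L$ and probability $1-1/L$, using $\exp(O(L^\theta\log L))$ evaluations in any dimension (Theorem~\ref{thm:upper}). Nothing is assumed about the shape of $F$, the number of failure regions, or the mass near the failure boundary. The main step shows that the posterior law of the most dangerous input concentrates on few small balls (Lemmas~\ref{lem:peaks} and~\ref{lem:local}).
\item We construct a prior in the class, with a discontinuous mean, on which every algorithm needs $\exp(\Omega(L^\theta/\log^3L))$ evaluations (Theorem~\ref{thm:lower}). This completes \eqref{eq:main}.
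\item For the isotropic zero-mean prior in sufficiently high dimension, we show that IS with explicit proposal densities needs $P_0^{-1+o(1)}$ evaluations (Theorem~\ref{thm:is}). This covers two-stage IS and the balance heuristic estimator of \cite{RB}, but not estimators with control variates.
\end{enumerate}

Section~\ref{sec:background} collects background, Section~\ref{sec:method} describes the estimator, Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:conclusions} concludes. The proofs are in the appendix.

\section{Background}\label{sec:background}

\subsection{Gaussian process surrogates}

We use the model
\begin{equation}\label{eq:model}
g(x)=m(x)+W(\Lambda^{1/2}x),\qquad \tr\Lambda\le A .
\end{equation}
The mean $m$ is any measurable function, for example a cheap low-fidelity model. The matrix $\Lambda$ is positive semidefinite, and its eigenvalues are the inverse squared lengthscales. The field $W$ is continuous, centered and Gaussian, with covariance $\kappa(|y-y'|)$, where
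\begin{equation}\label{eq:mix}
\kappa(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}(\sqrt{2\nu}\,r)^\nu K_\nu(\sqrt{2\nu}\,r)=\E\,e^{-r^2/(2s)} .
\end{equation}
Here $s$ is gamma distributed with shape $\nu$ and rate $\nu$. For $\nu=\infty$ we set $s\equiv1$ and $\theta=1/2$. Unit variance is no restriction, since $g$ and $t$ can be rescaled.

Throughout, $c$ and $C$ are positive constants that depend only on $\nu$ and $A$ and may change from line to line. Numbered constants are fixed. We always take $L$ larger than a constant depending on $\nu$ and $A$.

Put $v(\ell)=\Pr(s\le\ell^2)$. For $\nu<\infty$ and $\ell\le1$ we have $v(\ell)\ge c\,\ell^{2\nu}$. Splitting the expectation in \eqref{eq:mix} at $s=\ell^2$ gives, in law,
\begin{equation}\label{eq:split}
W=W_{\rm c}+\sqrt{v(\ell)}\;\xi .
\end{equation}
The coarse field $W_{\rm c}$ and the fine field $\xi$ are independent. The covariance of $W_{\rm c}$ at distance $r$ lies in $[0,\kappa(r)]$. The field $\xi$ has unit variance, and its covariance at distance $r$ lies in $[0,e^{-r^2/(2\ell^2)}]$.

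An \emph{algorithm} chooses evaluation points anywhere in $\R^d$, using earlier values and randomness independent of $g$. Given its record $\D$, the field is Gaussian, with the usual kriging mean and covariance for the realized design.

\subsection{Adaptive importance sampling}

Let $X_1,\dots,X_n$ be the points evaluated by an algorithm. We call an estimator \emph{density-based} if, for $i$ in a fixed set $\mathcal I$, the point $X_i$ has a conditional density $q_i$ given the past, and
\begin{equation}\label{eq:density}
0\le\widehat P\le\sum_{i\in\mathcal I}\one_F(X_i)\frac{p(X_i)}{q_i(X_i)} .
\end{equation}
The other points are unrestricted training points. Two-stage IS is density-based. So is the balance heuristic estimator $\sum_i\one_F(X_i)p(X_i)/\sum_jq_j(X_i)$, whatever surrogate produces the proposals.

\subsection{Gaussian inequalities}

We use four known facts.
\begin{enumerate}
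\item[(G1)] \emph{Concentration} \cite[Thm.~5.6]{BLM}. If $f$ is $b$-Lipschitz and $G$ is a standard normal vector, each tail of $f(G)-\E f(G)$ at $u\ge0$ is at most $e^{-u^2/(2b^2)}$.
\item[(G2)] \emph{Hypercontractivity} \cite[Ch.~11]{OD}. If $X,X'$ are jointly Gaussian standard normal vectors with cross-covariance $\varrho I$, and $\Pr(X\in B)=\alpha>0$, then
\[
\Pr(X\in B,\ X'\in B)\le\alpha^{2/(1+|\varrho|)}\le\alpha^{2-2|\varrho|}.
\]
\item[(G3)] \emph{Sudakov minoration} (\cite[Thm.~13.4]{BLM} with (G1)). There is $c_0\in(0,1]$ such that, for all large $n$, the maximum of $n$ jointly Gaussian standard normal variables with pairwise correlations at most $e^{-1/2}$ exceeds $c_0\sqrt{\log n}$ with probability at least $1/2$.
\item[(G4)] \emph{Nazarov's inequality} \cite{CCK}. If $g_1,\dots,g_N$ are jointly Gaussian with unit variances and arbitrary means, then $\Pr(|\max_ig_i-t|\le\delta)\le2\delta(\sqrt{2\log N}+2)$.
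\end{enumerate}

\section{\texttt{SPS}: Sectional peak search}\label{sec:method}

The method draws Monte Carlo populations of increasing size and decides, for each, whether it contains a failure. The size at which failures begin to appear determines $P_F$. Each decision requires only the largest value of $g$ in the population.

\subsection{Populations on a random section}

Let $Z$ be a $d\times k$ matrix of independent standard normal entries, and let $a$ be uniform on the unit sphere of $\R^k$. Population members are points $Za$, with independent $a$ and a common $Z$. Each has density $p$, yet all of them lie in one subspace of dimension at most $k$. Write $Y=\Pr(Za\in F\mid Z,g)$.

\begin{lemma}[Random sections]\label{lem:section}
For every fixed $g$, $\E Y=P_F$. If $P_F\ge P_0^2$ and $k\ge L^2$, then $\operatorname{Var}Y\le CLk^{-1/2}P_F^2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:section}.\end{proof}

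\subsection{GP updates}

For the rest of this section, fix a population $x_1,\dots,x_N$ with $N\le e^{2L}$, chosen independently of $g$. Write $y_i=\Lambda^{1/2}x_i$ and $g_i=g(x_i)$. The distance between indices $i$ and $i'$ means $|y_i-y_{i'}|$. The search maintains an \emph{active set} $\A$ of indices. A \emph{greedy evaluation} is one made at the active index of largest posterior variance.

\begin{lemma}[Kriging on a union of balls]\label{lem:krig}
Suppose the $y_i$ lie in a subspace of dimension at most $k$, and $\A$ is covered by $B$ balls of radius $\rho$ centered at population points. Let $S\ge1$ be an integer, and let $0<\eta\le1/e$ satisfy
\begin{equation}\label{eq:width}
\eta^2\ge\E\min\Big\{1,\Big(\frac{2e\rho^2}{S\,s}\Big)^{S}\Big\}.
\end{equation}
Then $\lceil2B(k+1)^S\log(1/\eta)\rceil$ greedy evaluations reduce all posterior variances on $\A$ to at most $6\eta^2$. If $\nu<\infty$ and $S\ge\nu+1$, the right side of \eqref{eq:width} is at most $(C_1/6)(\rho^2/S)^\nu$, where $C_1$ depends only on $\nu$.
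\end{lemma}
\begin{proof}See Appendix~\ref{app:krig}.\end{proof}

\subsection{Shrinking the active set}

Whatever its mean, a Mat\'ern field is unlikely to have many separated points close to its maximum.

\begin{lemma}[Few peaks]\label{lem:peaks}
Let $\nu<\infty$. There is $c_1>0$ with the following property. For $0<r\le1$ and $\sqrt L/2\le H\le2L$, let $\mathcal E(r,H)$ be the event that at least $e^H$ indices, at pairwise distance at least $r$, satisfy
\[
g_i\ge\max_{i'}g_{i'}-c_1Hr^\nu/\sqrt L .
\]
Then $\Pr(\mathcal E(r,H))\le4e^{-cH}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:peaks}.\end{proof}

Suppose the posterior variances are at most $\sigma^2$. Eliminating points by simultaneous confidence bands would leave about $\exp(L\sigma)$ peaks at unit separation. The next lemma improves this to about $\exp(L\sigma^2)$, which is what the optimal exponent requires.

\begin{lemma}[Posterior localization]\label{lem:local}
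Let $\nu<\infty$, $0<r\le1$, $\sqrt L\le S\le L$, and $c_2=c_1/24$. Let $\A$ be a nonempty set determined by the record $\D$, on which all posterior standard deviations are at most
\[
\sigma=c_2\,r^\nu\sqrt{S/L}.
\]
Draw $\lceil e^{4S}\rceil$ independent indices from the posterior law of the maximizer of $g$ on $\A$. Let $\A'$ consist of the indices of $\A$ within distance $r\log^2L$ of a drawn index. Then
\[
\Pr\Big(\max_{\A'}g_i<\max_ig_i\Big)\le5\Pr\Big(\max_{\A}g_i<\max_ig_i\Big)+e^{-cS}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:local}.\end{proof}

\subsection{Choosing parameters}

With a large constant $K=K(\nu,A)\ge1$, fixed in the proof of Theorem~\ref{thm:upper}, set
\[
S=\lceil KL^\theta\rceil,\qquad k=\lceil L^{10}\rceil,\qquad \rho_0=(2+8\sqrt A)\sqrt{L/S}.
\]
For $\nu<\infty$, define the target accuracy $\sigma(\rho)$ and the contraction factor $\gamma$ by
\begin{equation}\label{eq:param}
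\sigma(\rho)^2=C_1(\rho^2/S)^\nu,\qquad \gamma^{2\nu}=C_1c_2^{-2}L/S^{1+\nu}.
\end{equation}
For $\nu=\infty$, put $\sigma(\rho)=L^{-8}$. Let $Q$ be the projection onto the orthogonal complement of the top $S$ eigenvectors of $\Lambda$, with $Q=0$ if $d\le S$. A population is \emph{regular} if
\begin{equation}\label{eq:regular}
|y_i|\le4\sqrt{AL}\quad\text{and}\quad|Qy_i|\le4\sqrt{AL/S}\qquad\text{for all }i.
\end{equation}
Algorithms~\ref{alg:main} and~\ref{alg:peak} give the full procedure. Each call of $\mathsf{PeakSearch}$ uses only its own evaluations.

\begin{algorithm}[ht]
\caption{\texttt{SPS}: Sectional peak search}\label{alg:main}
\begin{algorithmic}[1]
\State Draw $Z$. Set $J=\lceil L/\log2\rceil$.
\For{$j=0,\dots,J$}
\State Draw $\lceil L^3\rceil$ populations of $2^j$ points $Za$, independently given $Z$.
\State $\widehat f_j\gets$ the fraction of them for which $\mathsf{PeakSearch}$ returns a value $\le t$.
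\EndFor
\State Let $j$ be the first index with $\widehat f_j\le1/2$, or $j=J$ if there is none.
\State \Return $\widehat P=1-(\widehat f_j)^{2^{-j}}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\mathsf{PeakSearch}(x_1,\dots,x_N)$}\label{alg:peak}
\begin{algorithmic}[1]
\State If the population is not regular, \Return $t$.
\State $\A\gets\{1,\dots,N\}$, \ $\rho\gets\rho_0$.
\Loop
\State Evaluate greedily until all posterior standard deviations on $\A$ are $\le\sigma(\rho)$.
\State If $\sigma(\rho)\le L^{-8}$, \Return the largest posterior mean on $\A$.
\State Draw $\lceil e^{4S}\rceil$ indices from the posterior law of the maximizer on $\A$.
\State $\rho\gets\gamma\rho\log^2L$. Keep in $\A$ only the indices within $\rho$ of a drawn index.
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Theoretical properties}\label{sec:theory}

\begin{assumption}[Model]\label{as:model}
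The inputs are standard normal. The limit state is drawn from \eqref{eq:model}--\eqref{eq:mix}, with $m$, $\Lambda$ and $\nu\in(0,\infty]$ known. Evaluations are noiseless.
\end{assumption}

\begin{assumption}[Lengthscales]\label{as:trace}
The bound $A>0$ on $\tr\Lambda$ is fixed, independently of $d$ and $P_0$.
\end{assumption}

For independent inputs, $\E|\Lambda^{1/2}(X-X')|^2=2\tr\Lambda$. Assumption~\ref{as:trace} therefore says that two typical inputs are a bounded number of correlation lengths apart. It includes equal lengthscales of order $\sqrt d$, the scaling recommended for high-dimensional GPs in \cite{Hvarfner}. All probabilities below are over both $g$ and the algorithm.

\begin{theorem}[Dimension-free budget]\label{thm:upper}
Under Assumptions~\ref{as:model} and~\ref{as:trace}, for all large $L$ and all $d$, $m$, $\Lambda$ and $t$, Algorithm~\ref{alg:main} uses at most $\exp(CL^\theta\log L)$ evaluations, and
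\[
\Pr\Big(|\widehat P-P_F|\le\frac1L\max\{P_F,P_0\}\Big)\ge1-\frac1L .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{theorem}[Optimality of the exponent]\label{thm:lower}
Fix $\nu\in(0,\infty]$ and $A>0$. For all large $L$ there are $d\le L$, a diagonal $\Lambda$ with $\tr\Lambda=A$, a bounded mean $m$, and a threshold $t$ with the following property. Under Assumption~\ref{as:model}, every algorithm using at most $\exp(cL^\theta/\log^3L)$ evaluations violates \eqref{eq:goal}, with $\varepsilon=1/2$, with probability greater than $1/4$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give \eqref{eq:main}. The last theorem shows that improving the proposal density alone cannot reach this budget.

\begin{theorem}[Cost of density-based estimators]\label{thm:is}
Fix $\nu\in(0,\infty]$, $A>0$ and $\delta\in(0,1/2)$, and put $\kappa_0=\kappa(\sqrt{2A})$. In Assumption~\ref{as:model}, take
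\[
m=0,\qquad\Lambda=(A/d)I_d,\qquad t=\sqrt{2(1-\kappa_0)(1-\delta)L}.
\]
For $L\ge L_0(\nu,A,\delta)$ and $d\ge d_0(L,\nu,A,\delta)$, every density-based estimator using at most $P_0^{-1+2\delta}$ evaluations meets \eqref{eq:goal}, with $\varepsilon=1/2$, with probability at most $\delta$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:is}.\end{proof}

\section{Conclusions}\label{sec:conclusions}

For normal inputs and known Mat\'ern priors with bounded $\tr\Lambda$, the worst-case budget over all dimensions and means is $\exp(L^{\theta+o(1)})$. A correct GP model therefore reduces the cost below every power of $1/P_0$, even when the field is rough and all inputs matter equally. Density-based IS cannot obtain this saving uniformly in the dimension, whether it uses one stage or two.

{\bf Known limitations.} The guarantee holds in probability under a known prior. It is not a guarantee for every fixed $g$, and the estimator is not claimed to be unbiased. Surrogate computations, which involve populations of size $1/P_0$, are not counted. The constants are large, and we make no claim about budgets of a few hundred evaluations. The mean in Theorem~\ref{thm:lower} is built for the purpose, so smoother means may allow a smaller exponent. Theorem~\ref{thm:is} does not cover the multifidelity estimator of \cite{RB}.

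It remains open to find the exponent for a constant mean, to close the logarithmic gap in the exponent, and to allow estimated hyperparameters.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:section}}\label{app:section}

For each unit vector $a$, the point $Za$ is standard normal, so $\E Y=P_F$. Given independent $a,a'$, the pair $(Za,Za')$ has cross-covariance $\varrho I$ with $\varrho=\langle a,a'\rangle$. By (G2) and $P_F\ge e^{-2L}$,
\[
\E Y^2\le P_F^2\,\E e^{4L|\varrho|}.
\]
The variable $\varrho$ is symmetric, and its even moments are at most those of $N(0,1/k)$. Hence $\E\varrho^2\le1/k$ and $\E e^{8L|\varrho|}\le2e^{32L^2/k}$. Using $e^u-1\le ue^u$ and Cauchy--Schwarz,
\[
\E e^{4L|\varrho|}-1\le4Lk^{-1/2}\big(2e^{32L^2/k}\big)^{1/2}\le CLk^{-1/2}.
\]
This proves the variance bound. \qed

\subsection{Proof of Lemma~\ref{lem:krig}}\label{app:krig}

\paragraph{Step 1 (A low-dimensional approximation).}
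Let $\omega$ be a standard normal vector independent of $s$, and put $\phi(y)=\exp(\mathrm i\langle\omega,y\rangle/\sqrt s)$. We regard the complex $L^2$ space of $(s,\omega)$ as a real Hilbert space. Then $\langle\phi(y),\phi(y')\rangle=\kappa(|y-y'|)$. A posterior variance is the squared distance from $\phi(y)$ to the span of the evaluated vectors.

For $y$ within $\rho$ of a center $y_0$, put $z=\langle\omega,y-y_0\rangle/\sqrt s$ and approximate $\phi(y)$ by
\[
\one\{s>2e\rho^2/S\}\;\phi(y_0)\sum_{j<S}\frac{(\mathrm iz)^j}{j!}.
\]
This is a vector-valued polynomial of degree less than $S$ in at most $k$ coordinates of $y$. Its values therefore span at most $(k+1)^S$ dimensions. Given $s$, the mean squared Taylor remainder is at most
\[
\frac{\E(z^{2S}\mid s)}{(S!)^2}\le\frac{(2S-1)!!}{(S!)^2}\Big(\frac{\rho^2}{s}\Big)^S\le\Big(\frac{2e\rho^2}{S\,s}\Big)^S .
\]
Where the indicator vanishes, the squared error is $1$. Thus all $\phi(y_i)$ with $i\in\A$ have norm at most $1$ and lie within $\eta$ of a subspace of dimension at most $D=B(k+1)^S$. Conditioning on earlier evaluations applies an orthogonal projection to these vectors, which preserves both properties.

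\paragraph{Step 2 (Greedy evaluations).}
Let $n=\lceil2D\log(1/\eta)\rceil\ge2D$, and let $\sigma_j^2$ be the largest posterior variance on $\A$ after $j$ greedy evaluations. The Gram matrix of the $n$ selected vectors has determinant $\prod_{j<n}\sigma_j^2\ge\sigma_n^{2n}$.

By Step 1, this matrix has trace at most $n$. It is also a sum of two positive semidefinite matrices, one of rank at most $D$ and one of trace at most $n\eta^2$. So its $D$ largest eigenvalues sum to at most $n$, and the others sum to at most $n\eta^2$. The arithmetic--geometric mean inequality gives
\[
\sigma_n^{2n}\le\Big(\frac nD\Big)^D\Big(\frac{n\eta^2}{n-D}\Big)^{n-D}\le2^n\eta^{2(n-D)} .
\]
Hence $\sigma_n^2\le2\eta^2\eta^{-2D/n}\le2e\eta^2\le6\eta^2$.

\paragraph{Step 3 (Finite smoothness).}
The density of $s$ is at most $Cs^{\nu-1}$. With $b=2e\rho^2/S$ and $S\ge\nu+1$, the right side of \eqref{eq:width} is at most
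\[
C\int_0^bs^{\nu-1}ds+C\int_b^\infty(b/s)^Ss^{\nu-1}ds\le C(1+1/\nu)\,b^\nu .
\]
This is the last claim of the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:peaks}}\label{app:peaks}

Use \eqref{eq:split} with $\ell=r$, and write $v=v(r)$ and $\xi_i=\xi(y_i)$. Let $\xi'$ be an independent copy of $\xi$. Put
\[
\lambda=\frac{c_0}{12}\sqrt{H/L}\le1,\qquad \widetilde g_i=g_i+\lambda\sqrt v\,\xi'_i,\qquad \zeta_i=\xi'_i-\lambda\xi_i .
\]
The Gaussian vectors $\xi+\lambda\xi'$ and $\xi'-\lambda\xi$ are uncorrelated, so $\zeta$ is independent of $\widetilde g$. Let $I$ be the first maximizer of $\widetilde g$. Then $\zeta_I\sim N(0,1+\lambda^2)$.

Since $v\ge cr^{2\nu}$, we can choose $c_1$ so small that
\[
u:=c_1Hr^\nu/\sqrt L\le\tfrac14c_0\lambda\sqrt{vH}.
\]
Condition on a value of $g$ in $\mathcal E(r,H)$, and fix a set of indices that witnesses the event. Their $\xi'$-correlations are at most $e^{-1/2}$. By (G3), with conditional probability at least $1/2$, one of them has $\xi'_i\ge c_0\sqrt H$. In that case
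\[
\max_ig_i-u+c_0\lambda\sqrt{vH}\le\widetilde g_I\le\max_ig_i+\lambda\sqrt v\,\xi'_I,
\]
so $\xi'_I\ge\frac34c_0\sqrt H$. If also $\max_i\xi_i\le3\sqrt L$, then $\zeta_I\ge\frac12c_0\sqrt H$. Therefore
\[
\tfrac12\Pr(\mathcal E(r,H))\le\Pr\big(\max_i\xi_i>3\sqrt L\big)+\Pr\big(\zeta_I\ge\tfrac12c_0\sqrt H\big)\le e^{-2L}+e^{-c_0^2H/16}.
\]
As $H\le2L$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

Let $I$ be the first maximizer of $g$ on $\A$, and let $\varpi$ be its law given $\D$. Write $B(i,u)$ for the set of indices of $\A$ within distance $u$ of $i$.

\paragraph{Step 1 (A sequence of scales).}
For $a=0,\dots,a^*=\lceil\log_2\log L\rceil$, put
\[
r_a=3^ar,\qquad S_a=S\,(3L/S)^{2^{-a}} .
\]
Then $S_0=3L$, $S_{a+1}=\sqrt{S_aS}\ge S$, $S_{a^*}\le3S$, and $r_{a^*}\le r\log^2L$.

Call $i\in\A$ \emph{$a$-heavy} if $\varpi(B(i,r_a))\ge e^{-S_a}$. The indices that are not $0$-heavy have total mass at most $Ne^{-3L}\le e^{-L}$. For $a<a^*$, let $U_a$ be the set of indices that are $a$-heavy but not $(a+1)$-heavy. We show that each $U_a$ has small mass.

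\paragraph{Step 2 (If $U_a$ has large mass, there are many peaks).}
Fix a record $\D$ with $\varpi(U_a)\ge2e^{-S/2}$. Let $V$ be a maximal subset of $U_a$ with pairwise distances greater than $r_{a+1}$. The balls $B(i,r_{a+1})$, $i\in V$, cover $U_a$, and each has mass less than $e^{-S_{a+1}}$. Hence
\[
|V|\ge2e^{S_{a+1}-S/2}\ge2e^{S_{a+1}/2}.
\]
For $i\in V$, let
\[
\Delta_i=\max_{i'\in\A}g_{i'}-\max_{i'\in B(i,r_a)}g_{i'}\ge0 .
\]
Given $\D$, this is a $2\sigma$-Lipschitz function of a standard normal vector. It vanishes with probability at least $e^{-S_a}$, because $i$ is $a$-heavy. By (G1), $\E(\Delta_i\mid\D)\le\sigma\sqrt{8S_a}\le3\sigma\sqrt{S_a}$.

By Markov's inequality, with posterior probability at least $1/2$ the average of $\Delta_i$ over $V$ is at most $6\sigma\sqrt{S_a}$. At least half of the $i\in V$ then satisfy
\[
\Delta_i\le12\sigma\sqrt{S_a}=c_1\,\frac{S_{a+1}}2\,\frac{r^\nu}{\sqrt L}.
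\]
The maximizers in the corresponding balls $B(i,r_a)$ are more than $r_{a+1}-2r_a\ge r$ apart. If in addition $\max_\A g_i=\max_ig_i$, the event $\mathcal E(r,S_{a+1}/2)$ occurs.

\paragraph{Step 3 (Conclusion).}
Let $\delta=\Pr(\max_\A g_i<\max_ig_i)$. Call $\D$ \emph{good} if the conditional probability of this event is at most $1/4$. A record fails to be good with probability at most $4\delta$.

For a good record with $\varpi(U_a)\ge2e^{-S/2}$, Step 2 gives $\Pr(\mathcal E(r,S_{a+1}/2)\mid\D)\ge1/4$. By Lemma~\ref{lem:peaks}, such records have probability at most $16e^{-cS}$ for each $a$.

For every remaining good record, $I$ is $a^*$-heavy except with posterior probability $e^{-L}+2a^*e^{-S/2}$. Given $\D$, the drawn indices are independent of $I$. If $I$ is $a^*$-heavy, they all miss $B(I,r_{a^*})$ with probability at most $\exp(-e^{4S}e^{-3S})$.

Adding these bounds and using $S\ge\sqrt L$ gives $\Pr(I\notin\A')\le4\delta+e^{-cS}$. Finally, $g_I=\max_ig_i$ except with probability $\delta$. \qed

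\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Step 1 (The initial cover).}
Every population has size at most $2^J\le2e^L\le e^{2L}$, and each $y_i$ is $N(0,\Lambda)$. The largest eigenvalue of $\Lambda$ is at most $A$, and that of $Q\Lambda Q$ is at most $A/S$. Both traces are at most $A$, and $S\le L$. By (G1), each inequality in \eqref{eq:regular} fails with probability at most $e^{-9L/2}$. So a population is regular except with probability $2e^{-5L/2}$.

Fix a regular population. Its components $y_i-Qy_i$ are covered by $(1+8\sqrt{AL})^S\le L^S$ unit balls. Group the points accordingly. Each group has diameter at most $2+8\sqrt{AL/S}\le\rho_0$. Thus the population is covered by $L^S$ balls of radius $\rho_0$ centered at its own points. Since $\lceil e^{4S}\rceil\le L^S$, the active set in every later round is covered by $L^S$ such balls of the current radius $\rho$.

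\paragraph{Step 2 (The number of evaluations).}
Suppose $\nu<\infty$. By \eqref{eq:param},
\[
(\gamma\rho_0)^{2\nu}=C_1c_2^{-2}(2+8\sqrt A)^{2\nu}\,\frac{L^{\nu+1}}{S^{2\nu+1}} .
\]
Since $(2\nu+1)\theta=\nu+1$, we can fix $K$ so that $\gamma\rho_0\le1$. Then $\gamma\le\sqrt{S/L}$, and so
\[
L^{-C}\le\gamma\log^2L\le L^{-(1-\theta)/3}.
\]
Also by \eqref{eq:param},
\begin{equation}\label{eq:match}
\sigma(\rho)=c_2(\gamma\rho)^\nu\sqrt{S/L}.
\end{equation}
Hence the loop ends after at most $C$ rounds, and $L^{-C}\le\sigma(\rho)\le1/e$ in every round. By Lemma~\ref{lem:krig} with $\eta=\sigma(\rho)/\sqrt6$, a round uses at most
\[
CL^S(k+1)^S\log L\le\exp(CS\log L)
\]
evaluations.

If $\nu=\infty$, fix $K$ so that $2e\rho_0^2/S\le1/e$. The right side of \eqref{eq:width} is then at most $e^{-S}$. Lemma~\ref{lem:krig} applies with $\eta=L^{-8}/\sqrt6$, and the single round obeys the same bound.

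Algorithm~\ref{alg:main} makes at most $CL^4$ calls, so the claimed budget follows in both cases.

\paragraph{Step 3 (Every decision is correct).}
Condition on a regular population. By \eqref{eq:match}, Lemma~\ref{lem:local} applies at each shrinking step with $r=\gamma\rho\le1$. There are at most $C$ such steps. So the final active set contains a maximizer of the population, except with probability $Ce^{-cS}$.

On the final active set, all posterior standard deviations are at most $L^{-8}$. Except with probability $2e^{-5L/2}$, all posterior means on it are within $3L^{-15/2}$ of the true values. The returned value is then within $3L^{-15/2}$ of $\max_ig_i$. By (G4), $\max_ig_i$ is this close to $t$ with probability at most $CL^{-7}$.

A union bound over the calls shows that, except with probability $CL^{-3}$, each $\widehat f_j$ is the true fraction of its populations that contain no failure.

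\paragraph{Step 4 (From decisions to $P_F$).}
Given $g$ and $Z$, that true fraction is an average of $\lceil L^3\rceil$ independent Bernoulli variables with mean $f_j=(1-Y)^{2^j}$. Put $\Delta=1/(100L)$. By Hoeffding's inequality and Step 3, $|\widehat f_j-f_j|\le\Delta$ for all $j$, except with probability $CL^{-3}$. Assume this, and let $j$ be the selected index.

If $j=0$, then $|\widehat P-Y|\le\Delta$. If $j\ge1$, then $f_{j-1}\ge0.45$, so $f_j=f_{j-1}^2\ge0.2$ and $\widehat f_j\ge0.15$. The mean value theorem gives $|\widehat P-Y|\le7\cdot2^{-j}\Delta$. Moreover, either $j=J$ and $2^{-j}\le P_0$, or $\widehat f_j\le1/2$ and $2^jY\ge1-f_j\ge0.45$. In all cases,
\[
|\widehat P-Y|\le16\Delta\max\{Y,P_0\}.
\]
Finally, $|Y-P_F|\le\max\{P_F,P_0\}/(3L)$ except with probability $CL^{-2}$. Conditionally on $g$, this follows from Lemma~\ref{lem:section} and Chebyshev's inequality if $P_F\ge P_0^2$, and from Markov's inequality otherwise. Together,
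\[
|\widehat P-P_F|\le\Big(\frac{32}{100L}+\frac1{3L}\Big)\max\{P_F,P_0\}\le\frac1L\max\{P_F,P_0\},
\]
except with probability $CL^{-2}\le1/L$. \qed

\subsection{A bound on what adaptive evaluations reveal}

Write a centered Gaussian field as $\xi(y)=\langle G,e(y)\rangle$, where $G$ is an isonormal process on a Hilbert space and $|e(y)|\le1$. After at most $n$ adaptive evaluations, let $\Pi$ be the projection onto the span of the evaluated vectors. The posterior of $\xi(y)$ has mean $\langle\Pi G,e(y)\rangle$ and variance $|e(y)|^2-|\Pi e(y)|^2$. We measure its departure from the prior by
\[
M(y)=\langle\Pi G,e(y)\rangle^2+|\Pi e(y)|^2 .
\]

\begin{lemma}\label{lem:little}
For every fixed finite measure $w$,
\[
\E\int M\,dw\le2n\Big(\iint\langle e(y),e(y')\rangle^2\,dw(y)\,dw(y')\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Orthonormalize the evaluated vectors in order. Each new direction is chosen before its coordinate is seen and is orthogonal to the earlier directions. That coordinate is therefore conditionally standard normal, and $\E|\Pi G|^2\le n$. With $\Sigma=\int e\otimes e\,dw$,
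\[
\int M\,dw=\langle\Pi G,\Sigma\,\Pi G\rangle+\tr(\Pi\Sigma)\le\|\Sigma\|_{\rm op}\big(|\Pi G|^2+n\big).
\]
The operator norm is at most the Hilbert--Schmidt norm, which is the square root in the statement.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Here $o(1)$ refers to $L\to\infty$, uniformly over algorithms.

\paragraph{Step 1 (The prior).}
Let $d_1=\lceil L^\theta\rceil$, $d_2=\lceil L/\log^3L\rceil$, $d=d_1+d_2$, and
\[
\Lambda=\frac A{2d_1}I_{d_1}\oplus\frac A{2d_2}I_{d_2}.
\]
By the Gilbert--Varshamov bound, $\{\pm1\}^{d_j}$ contains $\lfloor e^{d_j/8}\rfloor$ points at pairwise Hamming distance at least $d_j/4$. Rescale them to norm $\sqrt{L/8}$ and call the resulting set $\mathcal C_j$. Its points are at least $\sqrt{L/8}$ apart. Let $x_1,\dots,x_N$ list $\mathcal C_1\times\mathcal C_2$, so that $\log N$ is of order $L/\log^3L$. For $y_i=\Lambda^{1/2}x_i$,
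\begin{equation}\label{eq:sep}
|y_i-y_{i'}|^2\ge\begin{cases}c\log^3L&\text{if }i\ne i',\\ cL^{1-\theta}&\text{if }x_i,x_{i'}\text{ differ in the first block.}\end{cases}
\end{equation}
By \eqref{eq:mix}, $\kappa(r)\le\Pr(s>r)+e^{-r/2}\le Ce^{-cr}$. Hence $W(y_i)$ and $W(y_{i'})$ have correlation at most $L^{-2}$ for $i\ne i'$.

Similarly, $1-\kappa(r)\le\Pr(s\le r)+r/2\le Cr^{\min\{\nu,1\}}$ for $r<1$. So there are disjoint balls $B_i$ around the $x_i$, of a common radius $L^{-C}$, on which $W(\Lambda^{1/2}x)-W(y_i)$ has standard deviation at most $L^{-2}$. Since $|x_i|^2=L/4$, these balls have a common Gaussian mass $\beta$, and
\[
\beta\ge\exp(-L/8-C\sqrt L-Cd\log L)\ge e^{-L/2}.
\]
Put $\alpha=1/(2N)$ and define $\tau$ by $\Phi(-\tau)=\alpha$, so that $1\le\tau\le\sqrt L$. Take $t=0$. Let $m=-\tau$ on $\bigcup_iB_i$ and $m=-L$ elsewhere.

\paragraph{Step 2 (Reduction to detection).}
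Let $T$ be the number of indices with $W(y_i)>\tau$. Then $\E T=1/2$. By (G2), $\E T^2\le\frac12+\frac14+o(1)$, so
\begin{equation}\label{eq:third}
\Pr(T\ge1)\ge(\E T)^2/\E T^2\ge\tfrac13-o(1).
\end{equation}
A point $x\in B_i$ can have a different failure status from $x_i$ only if $|W(y_i)-\tau|\le1/L$ or $|W(\Lambda^{1/2}x)-W(y_i)|>1/L$. These events have total probability at most $C\tau\alpha/L+2e^{-L^2/2}=o(\alpha)$. Therefore
\[
\E|P_F-\beta T|\le N\beta\,o(\alpha)+\Phi(-L)=o(\beta).
\]
Suppose $|P_F-\beta T|\le\beta/10$ and \eqref{eq:goal} holds with $\varepsilon=1/2$. Since $P_0\le\beta/10$, we then have $\widehat P>\beta/4$ exactly when $T\ge1$. It suffices to show that every guess of whether $T\ge1$ errs with probability at least $\frac13-o(1)$.

\paragraph{Step 3 (Revealing the coarse field).}
Use \eqref{eq:split} with $\ell^2=L^{1-2\theta}$, and put $v=v(\ell)$. If $\nu<\infty$, then $v\ge c\,\ell^{2\nu}=cL^{\theta-1}$. If $\nu=\infty$, then $v=1$ and $W_{\rm c}=0$. Give the whole of $W_{\rm c}$ to the algorithm for free. Each evaluation then amounts to one value of $\xi$. Set
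\[
b_i=\frac{\tau-W_{\rm c}(y_i)}{\sqrt v},\qquad\pi_i=\Phi(-b_i)=\Pr(W(y_i)>\tau\mid W_{\rm c}).
\]
We have $\E\pi_i=\alpha$. The moment $\E\pi_i\pi_{i'}$ is the probability that two standard normal variables both exceed $\tau$, when their correlation is the covariance of $W_{\rm c}(y_i)$ and $W_{\rm c}(y_{i'})$. This correlation is $1-v$ if $i=i'$, and lies in $[0,L^{-2}]$ otherwise. By (G2),
\[
\E\pi_i^2\le\alpha^{1+v/2},\qquad\E\pi_i\pi_{i'}\le(1+o(1))\alpha^2\quad(i\ne i').
\]
Since $\alpha^{v/2}\le\exp(-cL^\theta/\log^3L)$, it follows that $\sum_i\pi_i\to1/2$ in mean square.

Write $\xi(y_i)=\langle G,e_i\rangle$. If $x_i$ and $x_{i'}$ differ in the first block, \eqref{eq:sep} gives $0\le\langle e_i,e_{i'}\rangle\le\exp(-cL^{1-\theta}/\ell^2)=e^{-cL^\theta}$. A fraction $1/|\mathcal C_1|$ of all pairs share the first block. Hence
\begin{equation}\label{eq:hs}
\E\sum_{i,i'}\pi_i\pi_{i'}\langle e_i,e_{i'}\rangle^2\le\alpha^{v/2}+\frac1{|\mathcal C_1|}+e^{-cL^\theta}\le e^{-4\Xi},\qquad\Xi=\frac{c_3L^\theta}{\log^3L},
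\end{equation}
for a small constant $c_3>0$.

\paragraph{Step 4 (The evaluations barely change the posterior mean of $T$).}
Suppose the algorithm makes at most $e^\Xi$ evaluations, and let $\D$ be its record, including $W_{\rm c}$. Apply Lemma~\ref{lem:little} conditionally on $W_{\rm c}$, with $w=\sum_i\pi_i\delta_{y_i}$. By Jensen's inequality and \eqref{eq:hs},
\[
\E\sum_i\pi_iM(y_i)\le2e^{-\Xi}.
\]
So the indices with $M(y_i)>L^{-6}$ contribute $o(1)$ in mean to $\sum_i\pi_i$.

With probability $1-o(1)$, we have $|W_{\rm c}(y_i)|\le3\sqrt L$ for all $i$. Since $v\ge1/L$, this gives $|b_i|\le4L$. For an index with $M(y_i)\le L^{-6}$, it follows that
\[
\Pr(W(y_i)>\tau\mid\D)=\Phi\big(-b_i+O(L^{-3})\big)=(1+O(L^{-2}))\,\pi_i,
\]
because $\log\Phi$ has derivative $O(L)$ on $[-5L,5L]$.

Summing over these indices shows that $\E(T\mid\D)\ge\frac12-o(1)$ with probability $1-o(1)$. This variable is nonnegative and has mean $1/2$. Consequently $\E\,|\E(T\mid\D)-\frac12|=o(1)$.

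Let $\chi=\Pr(T\ge1\mid\D)$, which is at most $\E(T\mid\D)$. Every guess errs with probability at least
\[
\E\min\{\chi,1-\chi\}=\E\chi-\E(2\chi-1)_+\ge\Pr(T\ge1)-o(1).
\]
By \eqref{eq:third}, this is at least $\frac13-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:is}}\label{app:is}

First fix $L$ and $n=\lfloor P_0^{-1+2\delta}\rfloor$. Let $d\to\infty$ along an arbitrary sequence of density-based estimators.

\paragraph{Step 1 (The limit of $P_F$).}
Write $g(x)=\langle G,\phi(x)\rangle$ with unit vectors $\phi(x)$. Let $\bar\phi=\int\phi\,p$ and $u=\bar\phi/|\bar\phi|$, and define
\[
\zeta=\langle G,u\rangle,\qquad b(x)=\langle\phi(x),u\rangle,\qquad e(x)=\phi(x)-b(x)u .
\]
Then $g=b\,\zeta+\langle G,e\rangle$, and the second term is independent of the standard normal variable $\zeta$.

For independent $X,X'\sim p$, the law of large numbers gives $\langle\phi(X),\phi(X')\rangle\to\kappa_0$ in mean square. Averaging over one or both points shows that $|\bar\phi|^2\to\kappa_0$ and that, in mean square,
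\begin{equation}\label{eq:limits}
b(X)\to\sqrt{\kappa_0},\qquad|e(X)|^2\to1-\kappa_0,\qquad\langle e(X),e(X')\rangle\to0 .
\end{equation}
In the limit, $g(X)$ and $g(X')$ are therefore independent $N(\sqrt{\kappa_0}\,\zeta,1-\kappa_0)$ variables given $\zeta$. With
\[
P_\infty=\Phi\Big(\frac{\sqrt{\kappa_0}\,\zeta-t}{\sqrt{1-\kappa_0}}\Big),
\]
we obtain $\E(P_F-P_\infty)^2=\E[(\one_F(X)-P_\infty)(\one_F(X')-P_\infty)]\to0$.

\paragraph{Step 2 (Likely failures have negligible weight).}
Let $\pi_i(x)$ be the probability that $x\in F$, given $\zeta$ and the record before $X_i$ is drawn. Apply Lemma~\ref{lem:little} to $\langle G,e\rangle$, conditionally on $\zeta$, with $w=p$. By \eqref{eq:limits}, $\E\int M\,p\to0$. Hence $\pi_i(X)/P_\infty\to1$ in probability for an independent $X\sim p$.

The sets $U_i=\{x:\pi_i(x)>2P_\infty\}$ therefore satisfy $\E\int_{U_i}p\to0$. Given the past, $X_i$ is independent of $g$. Thus
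\[
\E\sum_{i\in\mathcal I}\one_{U_i}(X_i)\frac{p(X_i)}{q_i(X_i)}\le\sum_{i\in\mathcal I}\E\int_{U_i}p\to0,
\]
and
\[
\Pr(X_i\in F\setminus U_i\text{ for some }i\mid\zeta)\le2nP_\infty .
\]
Outside the last event, \eqref{eq:density} bounds $\widehat P$ by a variable that tends to zero in mean. The variable $P_\infty$ is positive, and its law does not depend on $d$. Since \eqref{eq:goal} with $\varepsilon=1/2$ implies $\widehat P\ge P_F/2$ or $P_F<P_0$,
\begin{equation}\label{eq:isfinal}
\limsup_{d\to\infty}\Pr\big(\eqref{eq:goal}\text{ holds}\big)\le\E\min\{1,2nP_\infty\}+\Pr(P_\infty\le P_0).
\end{equation}

\paragraph{Step 3 (Conclusion).}
As $L\to\infty$, the choice of $t$ gives $L^{-1}\log(1/P_\infty)\to1-\delta$ in probability. Since $n\le e^{(1-2\delta)L}$, the right side of \eqref{eq:isfinal} tends to zero. Fix any $L$ for which it is below $\delta$. The sequence of estimators was arbitrary, so the bound $\delta$ holds for all density-based estimators once $d$ is large. \qed

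\end{document}
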